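# Optimal Outlier Removal by Learned Rotations under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating a weight matrix before rounding it is a standard step in the quantization of large language models, because the rounding error scales with the largest entry. A random rotation leaves outliers of relative size $\sqrt{\log n}$ in a matrix with $n$ rows. Recent methods learn the rotation instead, but it has remained open how much learning can gain. We answer this question, up to absolute constants, for $n\ge d$ independent Gaussian rows in $\mathbb R^d$ with any covariance. If the covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ summing to one, the square of the smallest achievable incoherence is of order

$$
1+\log\frac{n}{(\sum_k\sqrt{\lambda_k})^2}+\sum_k\frac{\lambda_k\log n}{\log(e+k/\log n)} .
$$

A polynomial-time algorithm attains this value when given the covariance. For $n\asymp d$ and $\lambda_k\propto k^{-a}$, the optimal incoherence is of order $1$, $\sqrt{\log\log d}$ or $\sqrt{\log d}$, according as $a<1$, $a=1$ or $a>1$.

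## 1 Introduction

Post-training quantization replaces each entry of a matrix $X\in\mathbb R^{n\times d}$ by a point of a uniform grid. If the grid has $2^b$ points and covers all entries, rounding to the nearest point has relative Frobenius error at most $\mu/(2^b-1)$. Here $\mu=\sqrt{nd}\,\|X\|_{\max}/\|X\|_F$ is the *incoherence* of $X$ [1, 5]. In a transformer, the matrices that read from the residual stream can be stacked into one tall matrix $X$ and replaced by $XQ$, with $Q$ orthogonal, at no cost during inference [3, 4]. Random choices of $Q$ give logarithmic bounds on $\mu$. Learned choices do better in experiments [4, 5], but they come from local search on a nonconvex problem whose optimal value is unknown. In particular, it is unclear whether they can improve on random rotations by more than a constant factor when the spectrum of $X$ is far from flat.

We determine this optimal value for Gaussian rows with arbitrary covariance. The contributions are the following.

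- **(Optimal incoherence for every spectrum)** We prove matching upper and lower bounds for all $n\ge d$ and all covariances. The lower bound holds for every rotation, however it is computed.
- **(A polynomial-time construction)** We introduce COupled ROtations (CORO), which reaches the optimal order using $O(\log n)$ semidefinite programs. Every iterate is exactly orthogonal.
- **(Large gains at low stable rank)** For $n\asymp d$, constant incoherence is achievable when half of the variance lies in $d^{0.01}$ directions and the other half is isotropic. Without the isotropic half, learning gains only a constant factor.

## 2 Related Works

The closest work is OptRot [5], which bounds the quantization error in terms of incoherence and minimizes a fourth-power surrogate over rotations. It does not bound the incoherence that this minimization can reach. Incoherence processing was introduced in QuIP [1] and developed in [2, 3] with random transforms. Recent analyses of random rotations include [7, 8], and other methods for learning rotations include [4, 6]. We know of no earlier characterization of the optimum.

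Choosing one direction in which many vectors have small projections is a discrepancy problem [9]. For isotropic Gaussian data and a bounded number of directions, it is studied as projection pursuit [12, 13]. Our problem asks for $d$ orthogonal directions, so directions of large variance cannot be avoided. Complete bounded orthonormal bases have been constructed for specific spaces of polynomials [14, 15, 16].

Several of our ingredients have precedents. Alternating truncation with correction is the method of Lyubarskii and Vershynin for Kashin representations [11]. Spending a fresh, smaller block of coordinates on each round of corrections goes back to Kim and Roche [10]. Kashin and Szarek [17] and Alon, Makarychev, Makarychev and Naor [18] showed that some Gram matrices have no realization by uniformly bounded functions. The last term of our formula is an average-case, multiscale form of that obstruction. Lemma D.1 is a multivariate restricted-range inequality in the sense of [19]. Bounded perturbations that cancel low Hermite coefficients also appear in moment-matching constructions [20].

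## 3 Preliminaries & Notations

Let $n\ge\max\{d,3\}$. Let $\Sigma\succeq0$ have trace one and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and set $\lambda_k=0$ for $k>d$. Its eigenbasis can be absorbed into the rotation, so we take $\Sigma$ diagonal. The data matrix is $X=Z\Sigma^{1/2}$, where $Z\in\mathbb R^{n\times d}$ is standard Gaussian, meaning that its entries are independent $\mathcal N(0,1)$ variables. The rows of $X$ and $Z$ are $x_i$ and $z_i$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 1 (Optimal incoherence).** For $Q\in O(d)$, let
$$
\mu(X,Q):=\sqrt d\,\|XQ\|_{\max},\qquad \mu^*(X):=\min_{Q\in O(d)}\mu(X,Q).
$$

This agrees with the normalization of Section 1 up to the factor $\|X\|_F/\sqrt n$, whose square has mean one and variance at most $2/n$. The answer is expressed through

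$$
T:=\sum_k\sqrt{\lambda_k},\qquad w_k:=\log\Big(e+\frac{k}{\log n}\Big),\qquad \mathcal L:=\sum_k\frac{\lambda_k\log n}{w_k},\qquad \mathcal M:=1+\log\frac n{T^2}+\mathcal L .
$$

Note that $1\le T^2\le d$ and $\mathcal L\le\log n$.

**Definition 2 (Excess).** The excess of a matrix $M$ over the level $\tau$ is
$$
\mathsf{Ex}_\tau(M):=\min\{\|M-F\|:\ \|F\|_{\max}\le\tau\}.
$$

The excess is the value of a semidefinite program. It is even and convex in $M$. It does not increase when $\tau$ grows or when rows or columns are deleted. For $s>0$,

$$
\mathsf{Ex}_{s\tau}(sM)=s\,\mathsf{Ex}_\tau(M),\qquad \mathsf{Ex}_{\tau+\tau'}(M+M')\le\mathsf{Ex}_\tau(M)+\mathsf{Ex}_{\tau'}(M'). \tag{1}
$$

## 4 Main results

### 4.1 Construction of CORO via Gaussian Coupling

CORO starts from a uniformly random rotation and reveals the columns of $Z$ block by block. It writes the rotated revealed data as a bounded matrix plus a residual of small operator norm. It then applies a small random rotation that is correlated with the next block, so that this block cancels the residual in expectation.

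**Proposition 1 (Coupled rotation step).** *Let $d\ge2$ and $0<s\le1/8$. Fix $M\in\mathbb R^{n\times d}$ with $\|M\|\le1$, and a diagonal $D\succeq0$ supported on $B\subset[d]$. Let $\Gamma\in\mathbb R^{d\times d}$ have rows*
$$
\gamma_a=M^\top Ze_a+(I-M^\top M)^{1/2}g_a\quad(a\in B),\qquad \gamma_a=g_a\quad(a\notin B),
$$
*where the $g_a$ are fresh independent standard Gaussian vectors. Put*
$$
\Omega=\frac{s}{\sqrt d}(\Gamma-\Gamma^\top),\qquad O=(I+\Omega/2)(I-\Omega/2)^{-1}\in O(d).
$$
*Then $\Gamma$ is standard Gaussian. There are scalars $|\rho|\le1$ and $\kappa\ge1/2$, depending only on $(s,d)$, such that*
$$
\mathbb E\,O=\rho I,\qquad \sqrt d\;\mathbb E[ZDO]=s\kappa\,M\big(\operatorname{tr}(D)I-D\big).
$$

**Remark 1 (Role of the added noise).** Without the vectors $g_a$, the second-order part of $\mathbb E\,O$ would depend on $M^\top M$, and the large singular values of $X$ would amplify it. With them, the mean effect on the revealed data is multiplication by a scalar, which creates no outliers.

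The fluctuations of a step are dominated by products of the data with an independent Gaussian matrix. The next result shows that such a product is close to a bounded matrix, even when its own operator norm is polynomially larger than $\sqrt n$. For an absolute constant $C_0$ fixed in Appendix D, define
$$
r(x):=\lceil C_0\,n^{2/x}\log n\rceil,\qquad r_*:=r(\tfrac12\log n)=O(\log n).
$$
Let $X^\circ$ be $X$ with its first $r_*$ columns set to zero.

**Proposition 2 (Bounded approximation of Gaussian products).** *Let $300\le m\le\log n$, and let $\Gamma\in\mathbb R^{d\times d}$ be standard Gaussian and independent of $Z$. Then*
$$
\mathbb E\,\mathsf{Ex}_{C\sqrt S}(U)\le Ce^{-m}\sqrt{Sn}
$$
*in each of the following cases:*

*(a) $U=X^\circ\Gamma$ and $S=m+\mathcal L$.*

*(b) $U=ZD\Gamma$ and $S=mv$, where $v>0$ and $D\succeq0$ is diagonal with $\operatorname{tr}D^2\le v$ and $\|D\|^2\le v/r(m)$.*

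The first $r_*$ columns are handled at the end by a rotation that moves only a low-dimensional subspace. Appendix B gives the full algorithm.

### 4.2 Non-asymptotic Analysis of the Optimal Incoherence

**Upper Bound.** Each step cancels the previous residual, adds a bounded matrix, and leaves a smaller residual. The bounded parts form a summable series.

**Theorem 1 (Guarantee for CORO).** *Given $X$, $\Sigma$ and $\eta\in(0,1)$, CORO runs in polynomial time and returns $\hat Q\in O(d)$. With probability at least $1-\eta$ over the data and the algorithm,*
$$
\mu(X,\hat Q)\le C\sqrt{\mathcal M+\log(1/\eta)} .
$$

**Lower Bound.** The two nonconstant terms of $\mathcal M$ have different origins. A column of $Q$ has about $T^2$ effective degrees of freedom with which to control $n$ entries, and this gives $\log(n/T^2)$. On the leading $k$ eigendirections, the sample reproduces Gaussian moments up to degree about $(\log n)/w_k$. A distribution matching $b$ Gaussian moments must reach values of order $\sqrt b$, and combining all scales gives $\mathcal L$.

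**Theorem 2 (Lower bound for all rotations).** *With probability at least $0.9$, we have $\mu^*(X)\ge c\sqrt{\mathcal M}$.*

Integrating the tail bound in Theorem 1 gives the characterization.

**Corollary 1 (Optimal incoherence).** *For all $n\ge\max\{d,3\}$ and all $\Sigma\succeq0$ of trace one,*
$$
c\sqrt{\mathcal M}\le\mathbb E\,\mu^*(X)\le C\sqrt{\mathcal M}.
$$

**Remark 2 (Rotations that do not see the data).** Suppose $Q$ is independent of $X$, though it may depend on $\Sigma$. Given $Q$, some column of $\sqrt d\,XQ$ consists of $n$ independent Gaussians of variance at least one. Hence $\mathbb E\,\mu(X,Q)\ge c\sqrt{\log n}$. The matrix $H$ of Appendix B attains this order, so learning the rotation gains a factor of order $\sqrt{(\log n)/\mathcal M}$.

## 5 Examples

Let $n\asymp d\to\infty$, and let $P_r$ be a projector of rank $r$. In the last three rows, the constants may depend on $a$.

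| Covariance | Order of $(\mathbb E\,\mu^*)^2$ |
|---|---|
| Low rank, $\Sigma=P_r/r$ | $\log(ed/r)$ |
| Spiked, $\Sigma=P_r/(2r)+I/(2d)$ | $\log d\,/\log(e+r/\log d)$ |
| $\lambda_k\propto k^{-a}$, $0\le a<1$ | $1$ |
| $\lambda_k\propto k^{-1}$ | $\log\log d$ |
| $\lambda_k\propto k^{-a}$, $a>1$ | $\log d$ |

**Low-Rank and Spiked Spectra.** For $k\le r$ we have $w_k\le w_r\le w_k(1+\log(r/k))$. Thus $\frac1r\sum_{k\le r}w_k^{-1}\asymp w_r^{-1}$. Also $T^2=r$ in the first row and $T^2\ge d/2$ in the second, which gives both entries.

For $r=d^{\varepsilon}$ with fixed $0<\varepsilon<1$, the two models have the same operator norm and stable rank up to constants. Their optimal incoherences are nevertheless of order $\sqrt{\log d}$ and $1$. The isotropic directions supply the freedom needed to cancel the outliers of the spikes.

**Power-Law Spectra.** If $a<1$, then $T^2\asymp d$ and the indices $k\le\sqrt d$ carry polynomially small mass, so $\mathcal L\asymp1$. If $a=1$, then $T^2\asymp d/\log d$ and $\mathcal L\asymp\sum_{k\le d}(kw_k)^{-1}\asymp\log\log d$. If $a>1$, then $\lambda_1\asymp1$ and $\mathcal L\asymp\log d$.

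## 6 Conclusion & Future works

We have determined how far a rotation can reduce the largest entry of a tall Gaussian matrix, and shown that the optimal order is reachable in polynomial time. The constants in the proofs are large, so the result identifies the achievable scaling and does not yet give a practical quantizer. It remains open to treat non-Gaussian rows, to remove the algorithm's need to know $\Sigma$, and to decide whether gradient methods on $O(d)$ reach the same order.

## A Key Notations and Standard Facts

Write $\Lambda(k)=\sum_{j\le k}\lambda_j$. The $h_\beta$ are the orthonormal Hermite polynomials, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Below, $\Psi$ is an even convex function on a finite-dimensional space.

**(F1) Gaussian comparison.** If $G,G'$ are centered Gaussian vectors with $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $\mathbb E\Psi(G)\le\mathbb E\Psi(G')$. Indeed, $G'$ has the law of $G$ plus an independent centered vector, and Jensen's inequality applies.

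**(F2) Maurey–Pisier inequality [21].** Let $f$ be a smooth vector-valued function whose derivative has polynomial growth. For independent standard Gaussian vectors $g,g'$,
$$
\mathbb E\Psi\big(f(g)-\mathbb Ef(g)\big)\le\mathbb E\Psi\big(\tfrac\pi2\,Df(g)[g']\big).
$$

**(F3) Haar comparison.** If $Q$ is Haar distributed on $O(d)$ and $\Gamma$ is standard Gaussian, then $\mathbb E\Psi(\sqrt d\,Q)\le\mathbb E\Psi(2\Gamma)$.

To see this, take the polar decomposition $\Gamma=QP$. Its factors are independent, and $\mathbb EP=c_d\sqrt d\,I$. Hölder's inequality, with $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4\le3d^3$, gives $c_d\ge1/2$. Now apply Jensen's inequality given $Q$.

**(F4) Hypercontractivity [22].** Let $\mathsf Pf(z)=\mathbb Ef(z/\sqrt3+\sqrt{2/3}\,g)$. Under the Gaussian measure, $\|\mathsf Pf\|_4\le\|f\|_2$. A polynomial of degree at most $b$ therefore satisfies $\|p\|_4\le3^{b/2}\|p\|_2$ and, by Hölder's inequality, $\|p\|_2\le3^b\|p\|_1$.

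**(F5) Matrices with heavy-tailed rows.** Let $\Xi$ have $2n$ i.i.d. centered rows $\xi_i\in\mathbb R^n$ with $\|\langle\xi_i,b\rangle\|_4\le\sigma|b|$ for all $b$. Then
$$
\mathbb E\|\Xi\|\le C\big(\sigma\sqrt n+\mathbb E\max_i|\xi_i|\big).
$$

Tikhomirov's theorem [23, Theorem 1], with fourth moments and $2n$ samples, states the following. If the rows have identity covariance and uniformly bounded fourth marginal moments, then $\|\Xi\|^2\le C(n+\max_i|\xi_i|^2)$ with probability at least $1-1/n$.

To deduce (F5), scale to $\sigma=1$ and add independent Gaussian rows that make the covariance the identity. This does not decrease $\mathbb E\|\Xi\|$, and it adds at most $C\sqrt n$ to $\mathbb E\max_i|\xi_i|$. The exceptional event contributes at most $(\mathbb E\|\Xi\|_F^2/n)^{1/2}=\sqrt{2n}$.

## B Algorithm of CORO

Let $H$ be the Hartley matrix, $H_{jk}=d^{-1/2}(\cos+\sin)(2\pi jk/d)$. It is orthogonal, and $\|H\|_{\max}\le\sqrt{2/d}$. The absolute constants $C_2$, $C_1\ge300$ and $n_0$ are chosen in Appendix E, in that order. Set
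$$
t_*=\lceil\tfrac14\log_2n\rceil,\qquad s_t=2^{-t-2},\qquad \nu_t=C_1+2\mathcal M+2\log\tfrac1\eta+2t,\qquad \tau_t=C_2\,2^{-t/2}\sqrt{\nu_t}.
$$
With $k_0=\lceil\sqrt n\rceil$, define the disjoint blocks
$$
B_t=\{k_0+j2^t:\ j\ge1\text{ odd}\}\cap[d]\qquad(1\le t\le t_*),
$$
and let $B_0$ contain all other indices in $(r_*,d]$. Let $D_t$ be $\Sigma^{1/2}$ with the entries outside $B_t$ set to zero, and put $K_t=\operatorname{tr}(D_t)I-D_t$. Let $\rho_t,\kappa_t$ be the scalars of Proposition 1 for $s=s_t$. The matrix $Z$ is recovered from $X$ and $\Sigma$, with any column for which $\lambda_k=0$ drawn afresh.

**Algorithm 1 (CORO).**

1. If $n\le n_0$ or $\mathcal M+\log(1/\eta)\ge\frac1{20}\log n$, return $H$.
2. Draw $Q_0$ from the Haar measure, and set $Y_0=N_0=\sqrt d\,ZD_0Q_0$. Split $N_0=F_0+R_0$ with $\|F_0\|_{\max}\le\tau_0$ and $\|R_0\|=\mathsf{Ex}_{\tau_0}(N_0)$.
3. For $t=1,\dots,t_*$:
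   - Set $M_t=-\dfrac{\rho_t}{s_t\kappa_t}R_{t-1}Q_{t-1}^\top K_t^{-1}$. If $\|M_t\|>1$, reset $M_t=0$.
   - Draw $O_t$ by Proposition 1 with parameters $(s_t,M_t,D_t,B_t)$.
   - Set $Q_t=O_tQ_{t-1}$ and $Y_t=\sqrt d\,Z(D_0+\dots+D_t)Q_t$.
   - Set $N_t=Y_t-\rho_tY_{t-1}-s_t\kappa_tM_tK_tQ_{t-1}$.
   - Split $N_t=F_t+R_t$ with $\|F_t\|_{\max}\le\tau_t$ and $\|R_t\|=\mathsf{Ex}_{\tau_t}(N_t)$.
4. Let $A$ consist of the first $r_*$ rows of $Q_{t_*}$. Let $V$ consist of the first $r_*$ rows of $H\operatorname{diag}(\epsilon)$, where $\epsilon$ is a fresh vector of uniform signs. Let $E$ be the sum of their row spaces. Choose an orthogonal $P$ that fixes $E^\perp$ pointwise and satisfies $AP=V$. Return $\hat Q=Q_{t_*}P$.

**Remark 3 (Running time).** We use real arithmetic with Gaussian sampling and standard matrix factorizations. The scalars $\rho_t,\kappa_t$ are means of bounded variables, so sampling estimates them with mean error $n^{-10}$ in polynomial time. We clip the estimates to the ranges in Proposition 1. Each semidefinite program can also be solved to accuracy $n^{-10}$.

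These errors affect neither orthogonality nor the law of $O_t$. Since $\mathbb E\|Y_t\|\le n$, they add $O(n^{-8})$ to $\mathbb E\|R_t\|$, which the bound in Lemma E.1 absorbs. We therefore analyze the exact version.

## C Proof of Basic Properties of the Coupled Step

*Proof of Proposition 1.* The rows $\gamma_a$ are independent, and each has identity covariance. Hence $\Gamma$ is standard Gaussian. The law of $O$ is invariant under orthogonal conjugation, so $\mathbb EO=\rho I$ with $|\rho|\le1$.

Let $J=(I-\Omega/2)^{-1}$. Then $\|J\|\le1$, $\|J-I\|\le\|\Omega\|/2$ and $O=2J-I$. The derivative of $O$ in the direction $\Omega'$ is $J\Omega'J$. With $\Xi_{ab}=e_ae_b^\top-e_be_a^\top$, Gaussian integration by parts gives
$$
\mathbb E[\Gamma_{ab}O]=\frac s{\sqrt d}\,\mathbb E[J\Xi_{ab}J].
$$
For $a\ne b$, conjugation by diagonal sign matrices shows that $\mathbb E[J\Xi_{ab}J]$ is supported on the entries $(a,b)$ and $(b,a)$. Conjugation by permutations then shows that it equals $\kappa\Xi_{ab}$, with $\kappa$ independent of $a$ and $b$. Since $\mathbb E\|\Gamma\|\le2\sqrt d$,
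$$
|\kappa-1|\le2\,\mathbb E\|J-I\|\le\mathbb E\|\Omega\|\le4s\le\tfrac12 .
$$
For $a\in B$ we have $\mathbb E[Ze_a\mid\Gamma]=M\gamma_a$. Thus $\mathbb E[ZDO]=M\,\mathbb E[\Gamma^\top DO]$. Finally,
$$
\mathbb E[\Gamma^\top DO]_{bc}=\frac{s\kappa}{\sqrt d}\sum_aD_{aa}(\Xi_{ab})_{ac}=\frac{s\kappa}{\sqrt d}\big(\operatorname{tr}(D)I-D\big)_{bc}.\qquad\blacksquare
$$

## D Proof of Theoretical Results - Bounded Approximation

Clipping the entries of $U$ is not sufficient. The removed part has Hermite components of low degree, and these are strongly correlated across columns. We modify the clipping so that these components vanish.

### D.1 Clipping without Low-Degree Components

Fix $m\ge300$ and $L\ge0$. Put $\delta=e^{-m}$ and $m_\ell=2^\ell m$ for $0\le\ell\le L$. Let $y$ be standard Gaussian in $\mathbb R^{L+1}$, and define
$$
\phi(y)=\sum_\ell\frac{y_\ell^2}{m_\ell},\qquad \mathcal P=\operatorname{span}\Big\{y^\beta:\ \sum_\ell\frac{\beta_\ell}{m_\ell}\le1\Big\}.
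$$
The index set is downward closed, so $\mathcal P$ is also spanned by the corresponding $h_\beta$. We will use
$$
\mathbb Ee^{m\phi/4}=\prod_\ell(1-2^{-\ell-1})^{-1/2}\le2. \tag{2}
$$

**Lemma D.1 (Restricted-range inequality).** *Every $p\in\mathcal P$ satisfies*
$$
\mathbb E\big[|p|\,e^\phi\,\mathbf 1\{\phi>256\}\big]\le\delta\,\mathbb E|p| .
$$

*Proof.* Mehler's formula gives $\sum_j3^{-j}h_j(x)^2=(9/8)^{1/2}e^{x^2/4}$. By Cauchy–Schwarz and (F4), a univariate polynomial $q$ of degree $b\le x^2/16$ satisfies
$$
|q(x)|\le2\cdot3^{b/2}e^{x^2/8}\|q\|_2\le2e^{x^2/4}\|q\|_1 .
$$
By the Hahn–Banach theorem, there is a function $k_x$ with $\|k_x\|_\infty\le2e^{x^2/4}$ such that the functional
$$
\Delta_x q:=q(x)-\mathbb E[k_xq]
$$
vanishes on all polynomials of degree at most $x^2/16$.

Fix a point $y$ with $\phi(y)>256$. Call $\ell$ *large* if $y_\ell^2>16(m+\ell)$. The other coordinates contribute at most $64$ to $\phi(y)$, so the large ones contribute more than $16$. Each monomial of $\mathcal P$ therefore has $\beta_\ell\le y_\ell^2/16$ for some large $\ell$.

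Consequently, applying $\Delta_{y_\ell}$ in every large coordinate, and evaluating at $y_\ell$ in the others, annihilates $p$. Expanding this product of functionals gives
$$
|p(y)|\le\sum_{\emptyset\ne\mathcal J\subset\{0,\dots,L\}}\ \prod_{\ell\in\mathcal J}\Big(2e^{y_\ell^2/4}\,\mathbf 1\{\ell\text{ large}\}\Big)\cdot(\mathbb E_{\mathcal J}|p|)(y), \tag{3}
$$
where $\mathbb E_{\mathcal J}$ integrates out the coordinates in $\mathcal J$.

Since $e^{y_\ell^2/m_\ell}\le e^{y_\ell^2/8}$,
$$
\varepsilon_\ell:=\mathbb E\big[2e^{y_\ell^2/4+y_\ell^2/m_\ell}\mathbf 1\{\ell\text{ large}\}\big]\le4e^{-2(m+\ell)} .
$$
Hence $\varepsilon:=\prod_\ell(1+\varepsilon_\ell)-1\le6e^{-2m}$. Let $\mathcal I$ be the left side of the lemma, which is finite. Multiplying (3) by $e^\phi$ and integrating gives
$$
\mathcal I\le\varepsilon\,\mathbb E[|p|e^\phi]\le\varepsilon\big(\mathcal I+e^{256}\,\mathbb E|p|\big).
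$$
Thus $\mathcal I\le12e^{256-2m}\,\mathbb E|p|\le\delta\,\mathbb E|p|$. $\blacksquare$

**Lemma D.2 (Modified clipping).** *Let $u(y)=\sum_\ell\alpha_\ell y_\ell$ with $\sum_\ell m_\ell\alpha_\ell^2\le2$. There is a function $\chi$, orthogonal to $\mathcal P$, such that*
$$
|u-\chi|\le24,\qquad |\chi|\le|u|\,\mathbf 1\{\phi>256\}+\delta,\qquad\|\chi\|_2\le2\delta .
$$

*Proof.* Cauchy–Schwarz gives $u^2\le2\phi\le e^\phi$. By Lemma D.1, the functional $p\mapsto\mathbb E[pu\mathbf 1\{\phi>256\}]$ has norm at most $\delta$ on $\mathcal P\subset L^1$. By the Hahn–Banach theorem, it is represented by some $f$ with $|f|\le\delta$.

Set $\chi=u\mathbf 1\{\phi>256\}-f$. Orthogonality and the second bound are immediate. The first bound follows from $\sqrt{512}+\delta\le24$. For the third, (2) gives
$$
\mathbb E[u^2\mathbf 1\{\phi>256\}]\le2e^{-256(m/4-1)}\le\delta^2.\qquad\blacksquare
$$

### D.2 Upper Bound of the Excess

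**Lemma D.3 (Block-diagonal covariance).** *Assume $m_L\le\log n$. Let $\Sigma'=\bigoplus_{\ell=0}^L\Sigma_\ell$ be a diagonal covariance of any dimension $d'$. Suppose that $v_\ell>0$ and*
$$
\operatorname{tr}\Sigma_\ell\le v_\ell,\qquad\|\Sigma_\ell\|\le v_\ell/r(m_\ell).
$$
*Put $S=\sum_\ell m_\ell v_\ell$. For independent standard Gaussian $Z\in\mathbb R^{n\times d'}$ and $\Gamma\in\mathbb R^{d'\times d}$, the matrix $U=Z\Sigma'^{1/2}\Gamma$ satisfies*
$$
\mathbb E\,\mathsf{Ex}_{42\sqrt S}(U)\le C\delta\sqrt{Sn}.
$$

*Proof.* By (1), assume $S=1$. Appending eigenvalues to $\Sigma_\ell$ adds an independent centered matrix to $U$, which cannot decrease the expected excess. We may therefore assume $\operatorname{tr}\Sigma_\ell=v_\ell$. We may also enlarge $U$ to have $2n$ rows and $n$ columns. Note that $\delta\ge1/n$.

**Step 1: The columns are nearly orthogonal in each block.** Let $a_j$ be column $j$ of $\Sigma'^{1/2}\Gamma$, and let $a_{\ell j}$ be its projection onto block $\ell$. By Bernstein's inequality, each of $|a_{\ell j}|^2-v_\ell$ and $\langle a_{\ell j},a_{\ell j'}\rangle$, for $j\ne j'$, has absolute value at most
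$$
C\big(\|\Sigma_\ell\|_F\sqrt{\log n}+\|\Sigma_\ell\|\log n\big)\le\tfrac12v_\ell\,n^{-1/m_\ell}
$$
with probability at least $1-n^{-20}$. The last inequality uses $\|\Sigma_\ell\|_F^2\le v_\ell^2/r(m_\ell)$ and fixes the constant $C_0$.

Let $\mathcal G$ be the event that all these bounds hold. Then $\mathbb P(\mathcal G^c)\le n^{-10}$. Since $\mathbb E\|U\|_F^2\le2n^2$, the event $\mathcal G^c$ contributes at most $2n^{-4}$ to the expected excess.

**Step 2: The removed part has small covariance.** Fix $\Gamma\in\mathcal G$. For standard Gaussian $z$, the vector
$$
y_j(z)=\big(\langle a_{\ell j},z\rangle/|a_{\ell j}|\big)_{\ell}
$$
is standard Gaussian. Apply Lemma D.2 with $\alpha_\ell=|a_{\ell j}|$, so that $u=\langle a_j,z\rangle$. Denote the resulting function of $z$ by $\chi_j$.

For $j\ne j'$, the pairs formed by the $\ell$th coordinates of $y_j$ and $y_{j'}$ are independent across $\ell$. Their correlations satisfy $|\varrho_\ell|\le n^{-1/m_\ell}$. Only Hermite indices with $\sum_\ell\beta_\ell/m_\ell>1$ occur in $\chi_j$. Hence
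$$
|\mathbb E\chi_j\chi_{j'}|=\Big|\sum_\beta\hat\chi_j(\beta)\hat\chi_{j'}(\beta)\prod_\ell\varrho_\ell^{\beta_\ell}\Big|\le\frac{4\delta^2}n .
$$
The vector $\chi=(\chi_j)_{j\le n}$ is thus centered, with covariance at most $8\delta^2I$.

Set $\xi=\sqrt3\,\mathsf P\chi$. The operator $\sqrt3\,\mathsf P$ fixes linear functions, so
$$
|\langle a_j,z\rangle-\xi_j(z)|\le24\sqrt3\le42 .
$$
By (F4), $\|\langle\xi,b\rangle\|_4\le5\delta|b|$. Jensen's inequality gives $\mathbb E_Z\max_i|\xi(z_i)|\le\sqrt3\,\mathbb E_Z\max_i|\chi(z_i)|$. Applying (F5) to the rows $\xi(z_i)$, and then the pointwise bound of Lemma D.2, yields
$$
\mathbb E_Z\,\mathsf{Ex}_{42}(U)\le C\delta\sqrt n+C\,\mathbb E_Z\max_i\Big(\sum_jU_{ij}^2\,\mathbf 1\{\phi(y_j(z_i))>256\}\Big)^{1/2}. \tag{4}
$$

**Step 3: The rows of the removed part are short.** We now average (4) over $\Gamma\in\mathcal G$. Call $z_i$ *typical* if $z_i^\top\Sigma_\ell z_i\le2v_\ell$ for every $\ell$. As in Step 1, this fails with probability at most $n^{-10}$. Since $\mathbb EU_{ij}^4\le9$, the expected sum of $U_{ij}^2$ over all atypical rows is at most $6n^{-3}$.

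Define
$$
W_{ij}=2\sum_\ell\frac{\langle a_{\ell j},z_i\rangle^2}{v_\ell m_\ell},\qquad \bar W_{ij}=W_{ij}\mathbf 1\{W_{ij}>256\}.
$$
On $\mathcal G$ we have $\phi(y_j(z_i))\le W_{ij}$, so each summand in (4) is at most $2\bar W_{ij}$. From here on we drop the restriction to $\mathcal G$.

Given a typical $z_i$, the variables $W_{ij}$ are independent in $j$ and stochastically dominated by $4\phi(y)$. By (2),
$$
\mathbb E[\bar W_{ij}\mid z_i]\le\mathbb E[e^{\bar W_{ij}}-1\mid z_i]\le2e^{-256(m/16-1)}\le\delta^8 .
$$
Bounding the maximum either through exponential moments or by the sum gives
$$
\mathbb E\max_{i\text{ typical}}\sum_j\bar W_{ij}\le\min\{\log(2n)+n\delta^8,\ 2n^2\delta^8\}\le Cn\delta^2 .
$$
The first expression is used when $\delta^2\ge n^{-1/2}$, and the second otherwise. Substituting in (4) completes the proof. $\blacksquare$

*Proof of Proposition 2.* Part (b) is Lemma D.3 with $L=0$.

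For (a), let $L$ be maximal with $m_L\le\log n$. Then $m_L>\frac12\log n$, so $r(m_L)\le r_*$. Divide the indices $k>r_*$ as follows. Block $0$ contains those with $k>r(m_0)$. For $\ell\ge1$, block $\ell$ contains those with $r(m_\ell)<k\le r(m_{\ell-1})$.

Take $v_0=1$ and $v_\ell=\Lambda(r(m_{\ell-1}))$. The hypotheses of Lemma D.3 hold because $\lambda_k\le\Lambda(k)/k$. If $k\le r(m_{\ell-1})$, then
$$
w_k\le C+\frac{4\log n}{m_\ell}\le\frac{C\log n}{m_\ell}.
$$
The $m_\ell$ grow geometrically, so
$$
\sum_\ell m_\ell v_\ell=m+\sum_k\lambda_k\sum_{\ell\ge1:\ k\le r(m_{\ell-1})}m_\ell\le m+C\mathcal L .
$$
Lemma D.3 now gives (a). $\blacksquare$

## E Proof of Theoretical Results - Upper Bound

Suppose first that Algorithm 1 stops in step 1. The entries of $\sqrt d\,XH$ are Gaussian with variance at most $2$. Hence $\mu(X,H)\le2\sqrt{\log(n^2/\eta)}$ with probability at least $1-\eta$, which proves Theorem 1 in this case.

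In the remaining case, $n>n_0$ and
$$
d\ge T^2\ge n^{0.95},\qquad \eta\ge n^{-0.05},\qquad 2^{t_*}\le2n^{1/4}.
$$
For large $n_0$, we also have $k_0>r_*$ and $\max\{300,\mathcal L\}\le\nu_t\le\log n$ for all $t\le t_*$.

Monotonicity of the eigenvalues gives, for $t\ge1$,
$$
\operatorname{tr}D_t^2\le2^{-t},\qquad\|D_t\|^2\le n^{-1/2}\le\frac{2^{-t}}{r(\nu_t)}. \tag{5}
$$
It also gives
$$
\operatorname{tr}D_t\ge2^{-t-1}\sum_{k\ge k_0+2^t}\sqrt{\lambda_k}\ge2^{-t-1}\big(T-\sqrt{k_0+2^t}\big).
$$
For large $n_0$, it follows that
$$
K_t\succeq2^{-t-2}\,T\,I. \tag{6}
$$

Let $\mathcal F_t$ be generated by $Q_0$, the columns of $Z$ in $B_0\cup\dots\cup B_t$, and the auxiliary Gaussians of the first $t$ steps. By Proposition 1, the conditional law of $O_t$ given $\mathcal F_{t-1}$ does not depend on the past. Each $Q_t$ is therefore Haar distributed. The same proposition gives
$$
N_t=Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\qquad(t\ge1).
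$$
These statements hold whether or not $M_t$ was reset.

**Lemma E.1 (Size of the residuals).** *If $C_2$ is large enough, then for $0\le t\le t_*$,*
$$
\mathbb E\|R_t\|\le Ce^{-\nu_t}\sqrt{\nu_tn}.
$$
*Neither $C_2$ nor $C$ depends on $C_1$.*

*Proof.* Let $\Gamma''$ be standard Gaussian and independent of everything else. For $t=0$, (F3) and (F1) give
$$
\mathbb E\,\mathsf{Ex}_{\tau_0}(N_0)\le\mathbb E\,\mathsf{Ex}_{\tau_0}(2X^\circ\Gamma''),
$$
and Proposition 2(a) applies with $m=\nu_0$.

For $t\ge1$, condition on $\mathcal F_{t-1}$. Then $Y_t$ is a smooth function of the columns of $Z$ in $B_t$ and the vectors $g_a$. Take an independent copy of these variables. Let $Z'$ contain the copied columns, and let $\Gamma'$ be the matrix that Proposition 1 builds from the copy. With $J$ as in Appendix C, the derivative of $Y_t$ in the direction of the copy is
$$
\sqrt d\,Z'D_tQ_t+s_t\,Z(D_0+\dots+D_t)\,J(\Gamma'-\Gamma'^\top)J\,Q_{t-1}. \tag{7}
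$$

In the first term, $Z'$ is independent of the Haar matrix $Q_t$, so (F3) applies.

For the second term, condition on $\mathcal F_t$. Then $\Gamma'$ is standard Gaussian. The map $\Gamma'\mapsto J(\Gamma'-\Gamma'^\top)JQ_{t-1}$ has norm at most $2$ with respect to the Frobenius norm. The conditional covariance of the second term is therefore at most that of $2s_tZ(D_0+\dots+D_t)\Gamma''$. Given $Z$, the latter covariance is at most that of $2s_tX^\circ\Gamma''$.

Apply (F2), split (7) using (1), and use these two comparisons. The splitting does not require the two terms to be independent. We obtain
$$
\mathbb E\,\mathsf{Ex}_{\tau_t}(N_t)\le\mathbb E\,\mathsf{Ex}_{\tau_t/2}(\pi ZD_t\Gamma'')+\mathbb E\,\mathsf{Ex}_{\tau_t/2}(\pi s_tX^\circ\Gamma'').
$$
By (5), Proposition 2(b) bounds the first term, with $m=\nu_t$ and $v=2^{-t}$. Proposition 2(a) bounds the second, because $\mathcal L\le\nu_t$ and $s_t\le2^{-t/2}$. $\blacksquare$

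**Lemma E.2 (All but the leading columns).** *With probability at least $1-\eta/2$, the matrix $Y:=Y_{t_*}=\sqrt d\,X^\circ Q_{t_*}$ satisfies $\|Y\|_{\max}\le C\sqrt{\nu_0}$.*

*Proof.* Consider the event that $\|R_t\|\le4^{-t}T/128$ for all $t\le t_*$. By Lemma E.1 and Markov's inequality, its complement has probability at most
$$
\frac{C\sqrt n}{T}\sum_{t\ge0}4^te^{-\nu_0-2t}\sqrt{\nu_0+2t}\le\frac{C\sqrt n}{T}e^{-\nu_0/2}\le Ce^{-C_1/2}\eta .
$$
Choose $C_1$ so that this is at most $\eta/2$.

On this event, (6) gives $\|M_t\|\le2^{2t+5}\|R_{t-1}\|/T\le1$, so no reset occurs. The definition of $M_t$ then yields
$$
Y_t-R_t=\rho_t(Y_{t-1}-R_{t-1})+F_t .
$$
Also $\|R_{t_*}\|_{\max}\le\|R_{t_*}\|\le1$, since $4^{t_*}\ge\sqrt n\ge T$. Therefore
$$
\|Y\|_{\max}\le1+\sum_t\tau_t\le C\sqrt{\nu_0}.\qquad\blacksquare
$$

*Proof of Theorem 1.* Let $X_{\rm top}$ consist of the first $r_*$ columns of $X$. Step 4 gives
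$$
\sqr{}\sqrt d\,X\hat Q=\sqrt d\,X_{\rm top}V+YP .
$$
Given $V$, the entries of the first term are Gaussian with variance at most $2\Lambda(r_*)$. Since $w_k\le C$ for $k\le r_*$, we have $\Lambda(r_*)\le C\mathcal L/\log n$. These entries are thus all at most $C\sqrt{\mathcal L}$ in absolute value, with probability at least $1-1/n$.

The rows of $A$ are uniform on the sphere, and the signs $\epsilon$ are independent of $(A,Y)$. Spherical concentration and Hoeffding's inequality show that, with probability at least $1-1/n$,
$$
\|A\|_{\max}+\|AV^\top\|_{\max}\le C\sqrt{\frac{\log n}d},\qquad\|YV^\top\|_{\max}\le C\|Y\|_{\max}\sqrt{\log n}.
$$
In particular, $\|AV^\top\|\le1/2$ for large $n_0$. The Gram matrix of the rows of $A$ and $V$ is then at least $I/2$. The projector $\Pi_E$ onto $E$ therefore satisfies
$$
|\Pi_Ev|^2\le2\big(|Av|^2+|Vv|^2\big).
$$
We have $YA^\top=0$, because the first $r_*$ columns of $X^\circ$ vanish. Since $P-I=\Pi_E(P-I)\Pi_E$,
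$$
|(YP-Y)_{ij}|\le2\,|\Pi_EY^\top e_i|\,|\Pi_Ee_j|\le C\|Y\|_{\max}\frac{r_*\log n}{\sqrt d}\le\|Y\|_{\max}
$$
for large $n_0$. Together with Lemma E.2, this gives $\mu(X,\hat Q)\le C\sqrt{\nu_0}$. The total failure probability is at most $\eta/2+2/n\le\eta$. $\blacksquare$

## F Proof of Theoretical Results - Lower Bound

For any orthogonal $Q$, put $q_j=\sqrt d\,Qe_j$ and $a_j=\Sigma^{1/2}q_j$. Then
$$
\frac1d\sum_jq_jq_j^\top=I,\qquad\mu(X,Q)=\max_{i,j}|\langle z_i,a_j\rangle| . \tag{8}
$$

**Lemma F.1 (Effective dimension).** *With $K=n/T^2$,*
$$
\mathbb P\big(\mu^*(X)^2\le\tfrac18\log K\big)\le CK^{-1/4}.
$$

*Proof.* By (8), the averages over $j$ of $|a_j|^2$ and $q_j^\top\Sigma^{1/2}q_j$ are $1$ and $T$. Some $j$ therefore satisfies
$$
2|a_j|^2\ge1+q_j^\top\Sigma^{1/2}q_j/T .
$$
For this $j$, we have $|a_j|^2\ge1/2$, and $a_j/|a_j|$ lies in the deterministic set
$$
\mathcal A=\{a:\ |a|=1,\ a=\Sigma^{1/4}v\text{ for some }v\text{ with }|v|^2\le2T\}.
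$$
The Gaussian width of $\mathcal A$ is at most $\sqrt{2T}\,\mathbb E|\Sigma^{1/4}g|\le\sqrt2\,T$.

For $t\ge0$, let $\psi(u)=(|u|-t)_+$. Its mean under $\mathcal N(0,1)$ is $\bar\psi\ge ce^{-t^2}$. The function $\psi$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [24] give
$$
\mathbb E\sup_{a\in\mathcal A}\Big|\frac1n\sum_i\psi(\langle z_i,a\rangle)-\bar\psi\Big|\le\frac{CT}{\sqrt n}.
$$
If $\mu^*(X)\le t/\sqrt2$, the empirical average vanishes for some $a\in\mathcal A$. By Markov's inequality, this has probability at most $Ce^{t^2}K^{-1/2}$. Take $t^2=\frac14\log K$. $\blacksquare$

**Lemma F.2 (Low-degree moments).** *With probability at least $1-3n^{-1/3}$,*
$$
2\mu^*(X)+1\ge\tfrac1{20}\sqrt{(\mathcal L-1024)_+/2}.
$$

*Proof.* **Step 1: A small space of test functions.** Let
$$
\mathcal B=\Big\{\beta\in\mathbb Z_{\ge0}^d:\ \sum_k\beta_kw_k\le0.02\log n\Big\}.
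$$
Comparison with an integral gives $\sum_ke^{-4w_k}\le(\log n)/(3e^3)$. Hence
$$
|\mathcal B|\le n^{0.08}\prod_k(1-e^{-4w_k})^{-1}\le n^{0.1}.
$$
Each $h_\beta$ with $\beta\in\mathcal B$ has degree at most $0.02\log n$, so (F4) gives $\|h_\beta\|_4^2\le n^{0.022}$. Define
$$
\varepsilon_\beta=\frac1n\sum_ih_\beta(z_i)-\mathbb Eh_\beta(z_1),\qquad \zeta_\beta=\frac1n\sum_ih_\beta(z_i)x_i-\mathbb E[h_\beta(z_1)x_1].
$$
Since $\mathbb E|x_1|^4\le3$, the sum of $\varepsilon_\beta^2+|\zeta_\beta|^2$ over $\mathcal B$ has expectation at most $3n^{-0.878}$. With probability at least $1-3n^{-1/3}$,
$$
\sum_{\beta\in\mathcal B}\big(\varepsilon_\beta^2+|\zeta_\beta|^2\big)\le n^{-1/2}. \tag{9}
$$
This event does not depend on $Q$. The rest of the proof is deterministic on it.

**Step 2: A nonnegative test function for each direction.** For $\ell\ge10$, let
$$
I_\ell=\{k\le d:\ 2^\ell\le(\log n)/w_k<2^{\ell+1}\}.
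$$
For $a\in\mathbb R^d$, let $a^{(\ell)}$ be its projection onto $I_\ell$, and set
$$
S(a)=\sum_\ell2^\ell|a^{(\ell)}|^2,\qquad b_\ell=\Big\lfloor\frac{4^\ell|a^{(\ell)}|^2}{100\,S(a)}\Big\rfloor ,
$$
with all $b_\ell=0$ if $S(a)=0$. For $b\ge1$, let $f_b=(h_{b-1}+h_b)/\sqrt2$. The Hermite recurrence gives $\mathbb Ef_b(g)^2=1$ and $\mathbb E[gf_b(g)^2]=\sqrt b$. Define
$$
p_a(z)=\prod_{\ell:\ b_\ell\ge1}f_{b_\ell}\Big(\frac{\langle z,a^{(\ell)}\rangle}{|a^{(\ell)}|}\Big)^2 .
$$
Then $p_a\ge0$ and $\mathbb Ep_a=1$.

We have $\sum_\ell2^{-\ell}b_\ell\le0.01$, and $w_k\le2^{-\ell}\log n$ on $I_\ell$. Thus $p_a$ lies in the span of $\{h_\beta:\beta\in\mathcal B\}$. It is the square of a polynomial of unit norm and degree at most $0.01\log n$, so (F4) gives $\|p_a\|_2\le n^{0.011}$. By independence of the blocks,
$$
\mathbb E[p_a(z)\langle z,a\rangle]=\sum_\ell|a^{(\ell)}|\sqrt{b_\ell}\ge\frac{\sqrt{S(a)}}{10}-\sum_\ell|a^{(\ell)}|\ge\frac{\sqrt{S(a)}}{20}. \tag{10}
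$$
The last step uses Cauchy–Schwarz and $\sum_{\ell\ge10}2^{-\ell}<1/400$.

**Step 3: Testing a rotation.** Expand $p_{a_j}$ in Hermite polynomials. By (9), its empirical mean is at most $1+n^{0.011-0.25}\le2$. The empirical mean of $p_{a_j}(z)\langle z,a_j\rangle$ differs from its Gaussian mean by at most
$$
\theta_j:=n^{0.011}\Big(\sum_{\beta\in\mathcal B}\langle\zeta_\beta,q_j\rangle^2\Big)^{1/2}.
$$
Since $p_{a_j}\ge0$, inequality (10) gives
$$
\tfrac1{20}\sqrt{S(a_j)}\le2\mu(X,Q)+\theta_j .
$$
By (8) and (9), we have $\frac1d\sum_j\theta_j^2\le1$. By (8) again,
$$
\frac1d\sum_jS(a_j)=\sum_\ell2^\ell\sum_{k\in I_\ell}\lambda_k\ge\frac{\mathcal L-1024}2 .
$$
Taking root mean squares over $j$ proves the lemma. $\blacksquare$

*Proof of Theorem 2.* We always have $\mu^*(X)^2\ge W:=\|X\|_F^2/n$. The variable $W$ is a convex combination of squares of independent standard Gaussians, so $\mathbb Ee^{-uW}\le(1+2u)^{-1/2}$ for $u>0$. It follows that $W\ge c$ with probability at least $0.97$.

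If $n/T^2$ exceeds a large constant, Lemma F.1 gives $\mu^*(X)^2\ge c\log(n/T^2)$ with probability at least $0.97$. If $\mathcal L$ exceeds a large constant, then $n$ is large because $\mathcal L\le\log n$. Lemma F.2 then gives $\mu^*(X)^2\ge c\mathcal L$ with probability at least $0.97$. When either quantity is below its constant, the corresponding bound follows from $W\ge c$. A union bound gives $\mu^*(X)^2\ge c\mathcal M$ with probability at least $0.9$. $\blacksquare$
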